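\documentclass{article}

\usepackage[margin=1.18in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bfun}{\mathrm{B}}

\title{A Binomial Series Approach to Axially Deformed Spherical Harmonics:
Coupling and Geometric Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the geometric decay theorem of
J\"ager and Stallbauer. The theorem concerns a fixed spherical harmonic,
composed with the map that scales one axis by a factor $\beta>0$,
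$\beta\neq1$, and projects back to the sphere. It states that the harmonic
coefficients of this function are $O(\rho^{-n})$ in the degree $n$ whenever
$1<\rho<\sqrt{(1+\beta)/|1-\beta|}$. We use homogeneity and the binomial
series to write the deformed harmonic as a series of polynomials, and the
estimate then follows by comparing degrees. Analytic continuation,
Bernstein ellipses, and bounds for Gegenbauer coefficients are not needed.
The proof also gives an explicit constant, which grows exponentially with
the input degree but does not depend on the order.
\end{abstract}

%% ============================================================
\section{Introduction}
\label{sec:introduction}

Spherical-harmonic expansions are a basic tool for studying kernels on the
sphere, both in approximation theory and in spatial statistics. For an
isotropic kernel, the matrix of expansion coefficients is diagonal
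\cite{Schoenberg}. If the kernel is only axially symmetric, different
degrees can interact, and the matrix has one block for each order
\cite{Jones}.

One source of non-isotropic kernels is a deformation of the domain, an idea
used by Sampson and Guttorp \cite{SampsonGuttorp}. Spectral representations
of deformed random fields on the sphere are discussed in
\cite{DurastantiKhanOlenko}. J\"ager and Stallbauer \cite{JS} consider the
deformation that scales one axis and then normalizes. They express the
blocks of the deformed kernel through the expansion coefficients of the
deformed harmonics, called connection coefficients. Their main estimate
\cite[Theorem~4.6]{JS} shows that the connection coefficients of a fixed
harmonic decay geometrically, with an explicit bound on the rate.

The only proof of this estimate that we know is the original one
\cite[Appendix~B]{JS}. It first extracts a function of one variable from
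the deformed harmonic and continues it holomorphically to a Bernstein
ellipse. It then applies Wang's bound for Gegenbauer coefficients
\cite{Wang} and estimates the normalization factors. The last two steps
could be shortened by using Xiang's bound \cite{Xiang} instead. That bound
comes from inserting a Chebyshev series into the coefficient integral and
using orthogonality and the Cauchy--Schwarz inequality; see also
\cite{ZhaoWangXie}. However, this route still needs the reduction to one
variable, the holomorphic continuation, and Bernstein's contour-integral
estimate for Chebyshev coefficients.

Here, we avoid all of these steps by writing down a series of polynomials
directly on the sphere. By homogeneity, a deformed harmonic of degree
$\ell$ is a polynomial times $|1-qe^{2iL}|^{-\ell}$, where $L$ is the polar
angle, $\beta$ is the scaling factor, and $q=(1-\beta)/(1+\beta)$. We expand
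the second factor by the binomial series and discard the terms of low
degree by orthogonality, as in Xiang's argument. The expansion is
classical. Bessel \cite[Sections~5 and~10]{Bessel} used it, with other
exponents, for geodesics on an ellipsoid, and it also gives the Laplace
coefficients of celestial mechanics \cite[Ch.~6]{MurrayDermott}. In
geodesy, $q$ is known as the third flattening \cite{Karney}. Our
contribution is the observation that homogeneity reduces the whole decay
theorem to this expansion.

Section~\ref{sec:preliminaries} collects the notation and the textbook
facts that we need. In Section~\ref{sec:deformation}, we describe the
deformation and prove the decay theorem, Theorem~\ref{thm:decay}. We then
draw two consequences and extend the estimate to other linear maps.
Appendix~\ref{app:formulas} derives the representation formulas of
\cite{JS}, which the decay proof does not use. No result of \cite{JS} is
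assumed anywhere.

%% ============================================================
\section{Preliminaries}
\label{sec:preliminaries}

We keep the conventions of \cite{JS}, so that the statements can be
compared directly.

\subsection{Spherical harmonics}

Write a point of the unit sphere $\Sph^2\subset\R^3$ as
\[
 s=(s_1,s_2,s_3)=(\sin L\cos\lambda,\ \sin L\sin\lambda,\ \cos L).
\]
We denote the Euclidean norm by $\|\cdot\|$ and the surface measure, of
total mass $4\pi$, by $\mathrm{d}\omega$. The inner product and norm of
$L^2(\Sph^2)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^2}$. For
integers $\ell$ and $m$ with $\mu:=|m|\le\ell$, let
\begin{equation}
\label{eq:Y}
 Y_{\ell m}(s)
 =\varepsilon_m\,\mathcal N_{\ell\mu}P_\ell^\mu(\cos L)e^{im\lambda},
 \qquad
 \mathcal N_{\ell\mu}
 =\left(\frac{2\ell+1}{4\pi}\frac{(\ell-\mu)!}{(\ell+\mu)!}\right)^{1/2}.
\end{equation}
Here $P_\ell^\mu$ is the associated Legendre function, $\varepsilon_m=1$
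for $m\ge0$, and $\varepsilon_m=(-1)^m$ for $m<0$. These functions form an
orthonormal basis of $L^2(\Sph^2)$. We use three of their basic properties;
see \cite[Ch.~2]{AtkinsonHan} or \cite[Ch.~1]{DaiXu}.
\begin{itemize}
\item[(H1)] $Y_{\ell m}$ is the restriction to $\Sph^2$ of a homogeneous
polynomial $\mathcal Y_{\ell m}$ of degree $\ell$ on $\R^3$.
\item[(H2)] $Y_{nm}$ is orthogonal to every polynomial in $s_1,s_2,s_3$ of
total degree less than $n$.
\item[(H3)] $\sum_{m=-\ell}^{\ell}|Y_{\ell m}(s)|^2=(2\ell+1)/(4\pi)$ for
all $s\in\Sph^2$.
\end{itemize}
In the decay proof, (H3) serves only to make the constant explicit.

\subsection{Isotropic kernels}

Schoenberg's theorem \cite{Schoenberg} states that the continuous isotropic
positive definite kernels on $\Sph^2$ are the kernels
\begin{equation}
\label{eq:Kiso}
 K_{\mathrm{iso}}(s,t)
 =\sum_{\ell=0}^\infty\kappa_\ell
 \sum_{m=-\ell}^{\ell}Y_{\ell m}(s)\overline{Y_{\ell m}(t)},
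 \qquad
 \kappa_\ell\ge0,\quad
 \sum_{\ell=0}^\infty(2\ell+1)\kappa_\ell<\infty.
\end{equation}

%% ============================================================
\section{Normalized axial deformation}
\label{sec:deformation}

For $\beta>0$, the deformation studied in \cite{JS} is
\[
 T_\beta(s)=\frac{A_\beta s}{\|A_\beta s\|},
 \qquad A_\beta=\diag(1,1,\beta),
 \qquad s\in\Sph^2.
\]

\subsection{Geometry of the deformation}

Multiplying $A_\beta$ by a positive number does not change $T_\beta$. We
choose the multiple
\[
 D=\frac{2}{1+\beta}A_\beta=\diag(1+q,\,1+q,\,1-q),
 \qquad
 q=\frac{1-\beta}{1+\beta}\in(-1,1).
\]
Then $T_\beta(s)=Ds/\|Ds\|$, and
\begin{equation}
\label{eq:factorization}
 \|Ds\|^2
 =(1+q)^2\sin^2L+(1-q)^2\cos^2L
 =1-2q\cos2L+q^2
 =|1-qe^{2iL}|^2.
\end{equation}

\subsection{Harmonic mode coupling and Jones blocks}

For $\ell,n\ge|m|$, the connection coefficients are
\begin{equation}
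\label{eq:B}
 B_n^{(\ell,m)}(\beta):=\langle Y_{\ell m}\circ T_\beta,\,Y_{nm}\rangle.
\end{equation}
The following formulas from \cite[Theorems~4.3 and~4.4]{JS} explain their
role. Our proof of the decay theorem uses only the definition \eqref{eq:B}.

\begin{proposition}[Harmonic representation]
\label{prop:representation}
Let $\beta>0$ and $|m|\le\ell$. Then, in $L^2(\Sph^2)$,
\begin{equation}
\label{eq:coupling}
 Y_{\ell m}\circ T_\beta=\sum_{n\ge|m|}B_n^{(\ell,m)}(\beta)Y_{nm}.
\end{equation}
If $K_{\mathrm{iso}}$ is given by \eqref{eq:Kiso}, then, in
$L^2(\Sph^2\times\Sph^2)$,
\begin{equation}
\label{eq:jones-expansion}
 K_{\mathrm{iso}}\bigl(T_\beta(s),T_\beta(t)\bigr)
 =\sum_{m\in\Z}\sum_{n,n'\ge|m|}
 a_{nn'}^{(m)}(\beta)Y_{nm}(s)\overline{Y_{n'm}(t)},
\end{equation}
where the entries of the $m$-th Jones block are the absolutely convergent
sums
\begin{equation}
\label{eq:jones}
 a_{nn'}^{(m)}(\beta)
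 =\sum_{\ell\ge|m|}\kappa_\ell
 B_n^{(\ell,m)}(\beta)\overline{B_{n'}^{(\ell,m)}(\beta)}.
\end{equation}
\end{proposition}

\begin{proof}
The calculation is given in Appendix~\ref{app:formulas}.
\end{proof}

\subsection{Geometric decay for a fixed input mode}

We come to the main result. It is \cite[Theorem~4.6]{JS}, with the same
hypotheses and the same range of $\rho$, and with an explicit constant.

\begin{theorem}[Geometric decay]
\label{thm:decay}
Let $|m|\le\ell$ and $\beta>0$, $\beta\neq1$. Set
\[
 r_\beta=\sqrt{\frac{|1-\beta|}{1+\beta}},
 \qquad
 \rho_\beta=r_\beta^{-1}.
\]
For every $1<\rho<\rho_\beta$ and every $n\ge|m|$,
\begin{equation}
\label{eq:decay}
 \bigl|B_n^{(\ell,m)}(\beta)\bigr|\le C_{\ell,\beta,\rho}\,\rho^{-n},
 \qquad
 C_{\ell,\beta,\rho}
 =\sqrt{2\ell+1}
 \left(\frac{(1+r_\beta^2)\rho}{1-r_\beta^2\rho^2}\right)^{\ell}.
\end{equation}
In particular,
$\limsup_{n\to\infty}|B_n^{(\ell,m)}(\beta)|^{1/n}\le r_\beta$.
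\end{theorem}

\begin{proof}
Let $p(s)=\mathcal Y_{\ell m}(Ds)$, a polynomial of degree $\ell$. By (H1)
and \eqref{eq:factorization},
\begin{equation}
\label{eq:homogeneity}
 Y_{\ell m}\bigl(T_\beta(s)\bigr)
 =p(s)\,\|Ds\|^{-\ell}
 =p(s)\,|1-qe^{2iL}|^{-\ell}.
\end{equation}
The binomial series $(1-z)^{-\ell/2}=\sum_{j\ge0}c_jz^j$, $|z|<1$, has
coefficients $c_j=\binom{\ell/2+j-1}{j}\ge0$. Taking its squared modulus at
$z=qe^{2iL}$ gives the absolutely and uniformly convergent expansion
\[
 Y_{\ell m}\bigl(T_\beta(s)\bigr)
 =\sum_{j,k\ge0}c_jc_k\,q^{j+k}\,p(s)\cos\bigl(2(j-k)L\bigr).
\]
The cosine is a polynomial of degree $|j-k|$ in $\cos2L=2s_3^2-1$. By (H2),
the inner product of $p(s)\cos(2(j-k)L)$ with $Y_{nm}$ therefore vanishes
unless $\ell+2|j-k|\ge n$. In that case, its modulus is at most
$\|p\|_{L^2}$ by Cauchy--Schwarz, and $1\le\rho^{\ell+2j+2k-n}$. Since
$|q|\rho^2=r_\beta^2\rho^2<1$, we obtain
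\begin{align}
 \bigl|B_n^{(\ell,m)}(\beta)\bigr|
 &\le\|p\|_{L^2}\sum_{\ell+2|j-k|\ge n}c_jc_k|q|^{j+k}
 \label{eq:tail}\\
 &\le\|p\|_{L^2}\,\rho^{\ell-n}
 \Bigl(\sum_{j\ge0}c_j\bigl(|q|\rho^2\bigr)^j\Bigr)^2
 =\frac{\|p\|_{L^2}\,\rho^{\ell-n}}{(1-|q|\rho^2)^{\ell}}.
 \notag
\end{align}
Finally, \eqref{eq:homogeneity} and (H3) give
$\|p\|_{L^2}\le\sqrt{2\ell+1}\,(1+|q|)^\ell$, and \eqref{eq:decay} follows.
For the last assertion, take $n$-th roots, let $n\to\infty$, and then let
$\rho\uparrow\rho_\beta$.
\end{proof}

\subsection{Endpoint and block estimates}

We record two consequences of the proof. The first shows that the rate
$r_\beta$ itself can be used, up to a power of $n$. For $\ell=0$, all
coefficients with $n\ge1$ vanish, so we leave out this case.

\begin{corollary}[Endpoint estimate]
\label{cor:endpoint}
Fix $\ell\ge1$, $|m|\le\ell$, and $\beta>0$, $\beta\neq1$. Then
\[
 B_n^{(\ell,m)}(\beta)=O\bigl(n^{\ell/2-1}r_\beta^{\,n}\bigr),
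 \qquad n\to\infty.
\]
\end{corollary}

\begin{proof}
Let $n>\ell$ and $J=\lceil(n-\ell)/2\rceil$. Each pair in \eqref{eq:tail}
has $j\ge J$ or $k\ge J$. Hence
\[
 \bigl|B_n^{(\ell,m)}(\beta)\bigr|
 \le2\|p\|_{L^2}(1-|q|)^{-\ell/2}\sum_{j\ge J}c_j|q|^j.
\]
The last sum is $O(c_J|q|^J)$, because $c_{j+1}/c_j\to1$ and $|q|<1$. It
remains to use $c_J\sim J^{\ell/2-1}/\Gamma(\ell/2)$ and
$|q|^J\le r_\beta^{\,n-\ell}$.
\end{proof}

Since the constant in \eqref{eq:decay} is explicit, we can also sum over
the input modes, provided that the isotropic coefficients decay fast
enough.

\begin{corollary}[Decay of the Jones blocks]
\label{cor:blocks}
Let $\beta>0$, $\beta\neq1$, and $1<\rho<\rho_\beta$. Suppose that the
coefficients in \eqref{eq:Kiso} satisfy
$S:=\sum_{\ell\ge0}\kappa_\ell C_{\ell,\beta,\rho}^2<\infty$. Then
\[
 \bigl|a_{nn'}^{(m)}(\beta)\bigr|\le S\rho^{-n-n'},
 \qquad m\in\Z,\quad n,n'\ge|m|.
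\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:decay} to both connection coefficients in
\eqref{eq:jones}.
\end{proof}

The assumption holds, for example, if $\kappa_\ell^{1/\ell}\to0$. It fails
if $\kappa_\ell$ decays only like a power of $\ell$.

\subsection{Extension to an invertible linear map}

The proof of Theorem~\ref{thm:decay} does not depend on axial symmetry. It
only needs $\cos2L$ to be a quadratic polynomial in $s$, and this can be
arranged for a general matrix.

\begin{corollary}
\label{cor:general}
Let $A\in\R^{3\times3}$ have smallest and largest singular values
$0<\sigma_-<\sigma_+$. Set $T_A(s)=As/\|As\|$ and
$\beta=\sigma_-/\sigma_+$. For $1<\rho<\rho_\beta$, $|m|\le\ell$, and
$|m'|\le n$,
\[
 \bigl|\langle Y_{\ell m}\circ T_A,\,Y_{nm'}\rangle\bigr|
 \le C_{\ell,\beta,\rho}\,\rho^{-n}.
\]
\end{corollary}

\begin{proof}
Let $q=(1-\beta)/(1+\beta)$ and $D=2A/(\sigma_++\sigma_-)$. The extreme
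singular values of $D$ are $1\pm q$. Thus the quadratic polynomial
\[
 y(s)=\frac{1+q^2-\|Ds\|^2}{2q}
\]
maps $\Sph^2$ into $[-1,1]$. In place of the polar angle, use
$L=\frac12\arccos y(s)$. Then $\|Ds\|=|1-qe^{2iL}|$ and $\cos2L=y(s)$. The
proof of Theorem~\ref{thm:decay} now applies with $T_A$, $Y_{nm'}$, and
$y(s)$ in place of $T_\beta$, $Y_{nm}$, and $2s_3^2-1$.
\end{proof}

Since $\rho_{1/\beta}=\rho_\beta$, this includes stretching or compressing
along an arbitrary axis, with the same bound as in
Theorem~\ref{thm:decay}.

%% ============================================================
\section{Conclusion and outlook}

The geometric decay of the connection coefficients follows from the
homogeneity of spherical harmonics, the binomial series, and orthogonality
to polynomials of lower degree. The argument also explains the value
$r_\beta=\sqrt{|q|}$: each power of $q$ in the expansion raises the degree
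by at most two.

All our estimates are upper bounds, and we have not optimized their
dependence on the input degree. A smaller constant for large $\ell$ would
be useful for estimating truncation errors for kernels of finite
smoothness, which Corollary~\ref{cor:blocks} does not cover. The
native-space and interpolation results of \cite{JS} for such kernels are
independent of the decay theorem, and we have not revisited them.

%% ============================================================
%% ============================================================
\appendix
\section{Derivation of the representation formulas}
\label{app:formulas}

For completeness, we derive the formulas of \cite[Theorems~4.3--4.5]{JS}.
The calculations are condensed versions of those given there, and we claim
no novelty for them. They play no part in the proof of
Theorem~\ref{thm:decay}.

\subsection*{Connection and Jones coefficients}

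\begin{proof}[Proof of Proposition~\ref{prop:representation}]
Set $x=\cos L$ and $Q(x)=1-(1-\beta^2)x^2$. The map $T_\beta$ preserves
$\lambda$ and replaces $x$ by $\widetilde x=\beta x/\sqrt{Q(x)}$. We insert
\eqref{eq:Y} into $\langle Y_{\ell m}\circ T_\beta,Y_{nm'}\rangle$ and use
$\mathrm{d}\omega=\mathrm{d}x\dd\lambda$. The integral over $\lambda$ is
zero for $m'\neq m$, which proves \eqref{eq:coupling}. For $m'=m$, we get
\begin{equation}
\label{eq:integral}
 B_n^{(\ell,m)}(\beta)
 =2\pi\mathcal N_{\ell\mu}\mathcal N_{n\mu}
 \int_{-1}^1P_\ell^\mu(\widetilde x)P_n^\mu(x)\dd x.
\end{equation}

Next, evaluate \eqref{eq:Kiso} at $(T_\beta(s),T_\beta(t))$. By (H3) and
Cauchy--Schwarz, the $\ell$-th term is bounded by
$(2\ell+1)\kappa_\ell/(4\pi)$, and these bounds are summable. The deformed
kernel is therefore continuous, and termwise integration against
$\overline{Y_{nm}(s)}Y_{n'm'}(t)$ gives an absolutely convergent series. By
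\eqref{eq:coupling}, this series is zero for $m'\neq m$ and equals
\eqref{eq:jones} for $m'=m$. Thus \eqref{eq:jones-expansion} is the
expansion of the kernel in the orthonormal basis
$Y_{nm}(s)\overline{Y_{n'm'}(t)}$ of $L^2(\Sph^2\times\Sph^2)$.
\end{proof}

\subsection*{The finite sum formula}

For integers $a\ge\mu\ge0$, expanding $(x^2-1)^a$ in Rodrigues' formula
gives
\begin{equation}
\label{eq:rodrigues}
 P_a^\mu(x)
 =\frac{(-1)^\mu(1-x^2)^{\mu/2}}{2^aa!}
 \frac{\mathrm{d}^{a+\mu}}{\mathrm{d}x^{a+\mu}}(x^2-1)^a
 =(1-x^2)^{\mu/2}\sum_{k=0}^{R_{a,\mu}}\gamma_{a,\mu,k}\,x^{a-\mu-2k},
\end{equation}
where
\[
 R_{a,\mu}=\left\lfloor\frac{a-\mu}{2}\right\rfloor,
 \qquad
 \gamma_{a,\mu,k}
 =\frac{(-1)^{\mu+k}(2a-2k)!}{2^ak!\,(a-k)!\,(a-\mu-2k)!}.
\]
We also need Euler's integral \cite[Eq.~15.6.1]{DLMF}. With $\Bfun$ the
Beta function, it states that, for $\alpha\in\R$, $b,c>0$, and $z<1$,
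\begin{equation}
\label{eq:euler}
 \int_0^1t^{b-1}(1-t)^{c-1}(1-zt)^{-\alpha}\dd t
 =\Bfun(b,c)\,{}_2F_1(\alpha,b;b+c;z).
\end{equation}

\begin{proposition}[Explicit connection coefficients]
Let $\beta>0$ and $\ell,n\ge\mu=|m|$, and set
$\nu_{kj}=\frac{\ell+n}{2}-\mu-k-j$. The coefficient
$B_n^{(\ell,m)}(\beta)$ vanishes for odd $\ell+n$. For even $\ell+n$,
\begin{align*}
 B_n^{(\ell,m)}(\beta)
 &=2\pi\mathcal N_{\ell\mu}\mathcal N_{n\mu}
 \sum_{k=0}^{R_{\ell,\mu}}\sum_{j=0}^{R_{n,\mu}}
 \gamma_{\ell,\mu,k}\gamma_{n,\mu,j}\,\beta^{\ell-\mu-2k}\,
 \Bfun\bigl(\nu_{kj}+\tfrac12,\mu+1\bigr)\\
 &\qquad\times
 {}_2F_1\bigl(\tfrac\ell2-k,\ \nu_{kj}+\tfrac12;\
 \nu_{kj}+\mu+\tfrac32;\ 1-\beta^2\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Since $1-\widetilde x^2=(1-x^2)/Q(x)$, formula \eqref{eq:rodrigues} turns
the integrand in \eqref{eq:integral} into
\[
 \sum_{k=0}^{R_{\ell,\mu}}\sum_{j=0}^{R_{n,\mu}}
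 \gamma_{\ell,\mu,k}\gamma_{n,\mu,j}\,\beta^{\ell-\mu-2k}\,
 x^{2\nu_{kj}}(1-x^2)^\mu Q(x)^{k-\ell/2}.
\]
Each exponent $2\nu_{kj}$ is a nonnegative integer with the parity of
$\ell+n$. In the odd case, the integral is therefore zero. In the even
case, we restrict to $[0,1]$ by symmetry, substitute $t=x^2$, and apply
\eqref{eq:euler} with $\alpha=\ell/2-k$, $b=\nu_{kj}+\frac12$, $c=\mu+1$,
and $z=1-\beta^2$.
\end{proof}

\end{document}
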